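# Clustering Binary Fingerprint Vectors: One Short Proof for Two Hardness Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of partitioning binary fingerprint vectors into as few clusters as possible, so that each cluster lies within Hamming distance $k$ of a representative. Cai, Heydari and Lin showed that it is NP-hard, both when the representatives are arbitrary and when they must be given vectors. They used two reductions from vertex cover on subdivided cubic graphs, and the second needs a case analysis that exchanges representatives. We prove both theorems, for every fixed $k \ge 1$, by one reduction from dominating set on arbitrary graphs. The construction is a path of five vectors for each edge, and the lower bound on the number of clusters uses only distances between given vectors. The same reduction shows that neither problem has a polynomial time approximation scheme for any fixed $k \ge 1$, unless P = NP.

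**Keywords:** oligonucleotide fingerprinting, clustering, Hamming distance, dominating set, NP-hardness

## 1. Introduction

Oligonucleotide fingerprinting describes a DNA clone by its hybridization signals against a list of probes. After thresholding, each clone is a binary vector, and clones are classified by grouping vectors that nearly agree. Cai et al. (2005) modeled this task as *Binary Vector Clustering with radius $k$* ($k$BVC). Given $n$ binary vectors of length $L$, one must partition them into the fewest clusters such that each cluster has a binary *representative fingerprint vector* (RFV) within Hamming distance $k$ of all its members. In the *constrained* version, $k$CBVC, the RFVs must be chosen among the given vectors. Throughout, $k$ is a fixed positive integer.

The main theoretical result of Cai et al. (2005) is that both problems are NP-hard. Their proofs first subdivide a cubic graph to remove its triangles, using an identity between the vertex cover numbers of the two graphs. For $k$BVC, they then show that the edges placed in one cluster form a star. For $k$CBVC, they build a second instance and modify the RFVs of a solution, case by case, until none corresponds to an edge. Both arguments are written out for $k=1$.

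Related hardness results are known under other names. When the radius is part of the input, the problem is NP-hard already for one cluster (Frances and Litman, 1997). Gąsieniec et al. (2004) proved that the optimal radius for a given number of clusters is hard to approximate, by a reduction from clustering in the $L_1$ plane. Eiben et al. (2021) showed that each of the two versions is NP-complete for some constant radius. The problem 1CBVC is domination in induced subgraphs of hypercubes, whose hardness was treated by Kutner and Stewart (2024), starting from the corresponding theorem for grid graphs (Clark et al., 1990).

In this paper, we give one direct reduction for both problems and all $k \ge 1$. We construct an instance that has a good clustering with given vectors as RFVs, and we show that no partition into clusters of diameter at most $2k$ does better. The RFVs of an unknown solution are therefore never examined, and the exchange argument disappears. The source graph is arbitrary, so no preliminary result on cubic, triangle-free or grid graphs is needed.

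Two ingredients of the construction are borrowed. One is the folklore fact that subdividing an edge three times raises the domination number by one. It suggests our five-point paths, although the proof does not invoke it. The other is the standard unary encoding of $L_1$ distances as Hamming distances (see Gąsieniec et al., 2004), with each coordinate repeated $k$ times as in Cai et al. (2005). The latter paper also uses the diameter of a cluster in its proof for $k$BVC. Our contribution is a placement of the paths for which a single count settles both problems.

Section 2 gives the reduction, the hardness proof, and a consequence for approximation. Section 3 concludes the paper.

## 2. Theoretical study: One reduction for both problems

A *dominating set* of a simple graph $G=(V,E)$ is a set $D \subseteq V$ such that every vertex outside $D$ has a neighbor in $D$. The only external result used in Section 2.1 is that the following problem is NP-hard (Garey and Johnson, 1979, problem GT2).

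MINIMUM DOMINATING SET:

INSTANCE: A GRAPH $G=(V,E)$.

GOAL: A DOMINATING SET OF $G$ OF MINIMUM SIZE.

Given $G$, identify each vertex with its unit vector in $\mathbb{Z}^V$. Take the point $2v$ for every vertex $v$. For every edge $uv$, add three *inner* points to form the path

$$2u,\qquad 2u+v,\qquad 2u+2v,\qquad u+2v,\qquad 2v .$$

We call $2u+2v$ the *midpoint* of the edge. All the points lie in $\{0,1,2\}^V$. A midpoint has two coordinates equal to 2, and every other point has exactly one. Distances are measured by $d(x,y)=\sum_{w\in V}|x_w-y_w|$, so consecutive points of a path are at distance 1.

To obtain the given binary vectors, replace each coordinate of each point by a block of $2k$ bits:

$$0\mapsto 0^{2k},\qquad 1\mapsto 1^k0^k,\qquad 2\mapsto 1^{2k}.$$

This produces $n=|V|+3|E|$ vectors of length $L=2k|V|$ in polynomial time. The vectors of two points $x$ and $y$ are at Hamming distance exactly $k\cdot d(x,y)$. From now on we identify a point with its vector, and "distance" means $d$.

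### 2.1. *$k$BVC and $k$CBVC are NP-hard*

**Theorem 2.1.** *For every fixed $k\ge 1$, both $k$BVC and $k$CBVC are NP-hard.*

**Proof:** We show that, in either problem, $G$ has a dominating set of size at most $p$ if and only if the above instance has a clustering with at most $p+|E|$ clusters.

For the "only if" part, let $D$ be a dominating set. Choose $2u$ as an RFV for every $u\in D$, and choose one more RFV on each edge. If the edge has an endpoint in $D$, write it as $uv$ with $u\in D$ and choose $u+2v$; all five points of its path are then within distance 1 of $2u$ or $u+2v$. Otherwise choose the midpoint, which is within distance 1 of the three inner points. Every point $2v$ is covered too, since $v$ is in $D$ or lies on an edge of the first kind. Assigning each point to a nearest RFV gives $|D|+|E|$ clusters of Hamming radius at most $k$. All the RFVs are given vectors, so the clustering is valid for both problems.

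For the "if" part, take a clustering for either problem with at most $p+|E|$ clusters. By the triangle inequality, two vectors in one cluster differ in at most $2k$ positions. Hence *points at distance 3 or more lie in different clusters*. Distinct midpoints are at distance at least 4, so they occupy $|E|$ different clusters. Call the remaining clusters *free*; there are at most $p$ of them.

From each free cluster pick a point $y$, and put into $D$ the unique vertex $w$ with $y_w=2$. Every point $x$ of that cluster has $x_w>0$. Otherwise $x$ and $y$ would differ by 2 at $w$, and by at least 1 at a coordinate where $x$ equals 2, giving $d(x,y)\ge 3$. Thus $|D|\le p$, and

$$\text{every point of a free cluster is positive at some vertex of } D. \tag{1}$$

Now let $v\notin D$. By (1), the point $2v$ shares its cluster with a midpoint. This midpoint is $2u+2v$ for some neighbor $u$ of $v$, since midpoints of edges not containing $v$ are at distance 6 from $2v$. Consider the point $2u+v$. It is not in this cluster, because it is at distance 3 from $2v$. It is not in the cluster of any other midpoint, because it differs from that midpoint by 1 at $v$ and by 2 at a vertex outside $\{u,v\}$. So it lies in a free cluster, and (1) gives $u\in D$. Therefore $D$ is a dominating set. □

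### 2.2. *A consequence for approximation*

Let $\gamma$ be the minimum size of a dominating set of $G$. The proof shows that both problems have optimum $\gamma+|E|$ on our instance. It also converts, in polynomial time, any clustering with $q$ clusters into a dominating set of size at most $q-|E|$. This gives an inapproximability result with little further work.

**Theorem 2.2.** *There is a constant $\epsilon>0$ such that, for every fixed $k\ge 1$, neither $k$BVC nor $k$CBVC can be approximated in polynomial time within a factor of $1+\epsilon$, unless P = NP.*

**Proof:** Alimonti and Kann (1997) proved that Minimum Dominating Set is APX-complete on graphs of maximum degree at most 3. Hence there is a $\delta>0$ such that it has no polynomial time $(1+\delta)$-approximation on these graphs, unless P = NP. In such a graph each vertex dominates at most four vertices, so $|E|\le \frac32|V|\le 6\gamma$. A clustering within a factor of $1+\epsilon$ of the optimum thus yields a dominating set of size at most

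$$(1+\epsilon)(\gamma+|E|)-|E|\le(1+7\epsilon)\gamma .$$

Taking $\epsilon=\delta/7$ completes the proof. □

## 3. Conclusions and future work

The two NP-hardness theorems of Cai et al. (2005) follow, for every fixed $k\ge 1$, from one construction and one count. The saving is largest for $k$CBVC, which no longer needs an instance or a case analysis of its own. For $k$BVC, whose original proof was already short, the separate step of making the graph triangle-free is removed.

Cai et al. (2005) also observed that both problems can be approximated within a factor of $O(k\log L)$, and asked whether better ratios are possible. Theorem 2.2 excludes an approximation scheme unless P = NP, but it does not decide whether a constant ratio can be achieved. Our reduction cannot exclude one, because of the additive term $|E|$ in its optimum.
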